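# Sparsification and Cuts for $l_p$ Norm Location Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study minisum multifacility location problems with $l_p$ distances, where $2<p<\infty$ is fixed and the dimension is arbitrary. If there are $n$ new facilities, the objective function is approximated everywhere, to relative error $\varepsilon$, by a reweighted sum of $n\varepsilon^{-p}\,\mathrm{polylog}(n/\varepsilon)$ of its terms. This bound depends neither on the dimension nor on the number of existing facilities, and the terms are found in randomized polynomial time. Some problems need on the order of $\min\{n^2,n\varepsilon^{-p}\}$ terms.

We then ask how far the cuts of an interaction graph determine its $l_p$ cost. There are graphs on $N$ vertices whose cuts agree to relative error $\exp(-(\log N)^{1/2-1/p-o(1)})$ but whose costs differ by any prescribed constant factor. Conversely, agreement to relative error $\exp(-(\log N)^{1-2/p+o(1)})$ determines the cost to any fixed accuracy. The precision needed is thus finer than every inverse power of $\log N$, and coarser than every inverse power of $N$.

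These results are applied to the optimality test at degenerate points.

**Key Words**
multifacility location problem, Weber problem, degeneracy, sparsification, cuts, coresets

## 1. Introduction

We consider the problem of placing new facilities $x_1,\ldots,x_n\in\mathbb R^d$ among existing facilities $y_1,\ldots,y_m\in\mathbb R^d$ so as to minimize

$$f(x)=\sum_{1\le j<k\le n}v_{jk}\|x_j-x_k\|_p+\sum_{j=1}^n\sum_{i=1}^m w_{ji}\|x_j-y_i\|_p ,\tag{P1}$$

where the weights are nonnegative and $2<p<\infty$.

Calamai and Conn [8] give a projected Newton method for P1, which they describe in the plane and which extends to any dimension. Its main difficulty is degeneracy: when facilities coincide, quadratically many terms can be nondifferentiable at once. The exact optimality test of Dax [9] works with all of these terms. There are two ways of avoiding this. One is to keep only a few terms, as Calamai and Conn do when they compute Lagrange vectors on a spanning forest. The other is to work with cuts, as Juel and Love [15] do for rectilinear distances. These suggest two questions. How many terms does a location problem need? How much do its cuts say about it?

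If $d=2$ or $p\le2$, the distances are nonnegative combinations of cut metrics (see [10]). Any reweighting that preserves cuts to relative error $\varepsilon$ then preserves the first sum in P1 to the same error, and $O(n/\varepsilon^2)$ of its terms suffice [4,5]. For $p\le 2$, Huang and Vishnoi [13] give dimension-free coresets that handle the second sum.

For $p>2$ and $d\ge3$ the representation by cuts fails [11]. The general theorem of Jambulapati, Lee, Liu and Sidford [14] on sums of norms gives $nd\,\varepsilon^{-2}\,\mathrm{polylog}(nd/\varepsilon)$ terms, which saves nothing when $d\ge n+m$. Combined with the recent dimension reduction theorem of [22], it gives $n^{1+o(1)}$ terms for the first sum when $\varepsilon$ is fixed. This is the closest earlier result that we know.

We prove that $n\varepsilon^{-p}\,\mathrm{polylog}(n/\varepsilon)$ terms suffice for the whole of P1, whatever $d$ and $m$ may be (Theorem 5.3). For $n=1$ this gives a coreset for the Weber problem whose size depends only on $\varepsilon$ and $p$. The bound is optimal up to logarithmic factors when $n=1$ and when $n\ge\varepsilon^{-p}$ (Theorem 6.1).

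The usual invariants do not explain this result. Two graphs can have almost the same cuts, Laplacian forms and sums of $p$-th powers of distances, with error below every inverse power of $\log N$, and still have very different costs (Theorem 7.1). Nevertheless, a relative error $N^{-o(1)}$ in the cuts is small enough (Theorem 7.3). Both positive results rest on an approximate Hilbert space factorization of $\|x-y\|_p^p$, given in §3. The consequences for degeneracy are drawn in §8.

## 2. Problem Formulation and Preliminaries

We write $\|\cdot\|$ for $\|\cdot\|_p$ and assume throughout that $0<\varepsilon\le\frac12$. Unless otherwise stated, $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line.

An *$\varepsilon$-sparsifier* of P1 is a nonnegative combination $f'$ of its terms such that $|f'(x)-f(x)|\le\varepsilon f(x)$ for all $x$.

A *configuration* of a graph assigns a point $x_i\in\mathbb R^d$ to each vertex, where $d$ is arbitrary. An edge $e=ij$ has length $r_e=r_{ij}=\|x_i-x_j\|$. For edge weights $w\ge0$ the *cost* is

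$$F_w(x)=\sum_e w_er_e .$$

For a vertex set $S$, let $w(S)$ be the weight of the edges leaving $S$. We call $w'$ *$\delta$-close* to $w$ if $|w'(S)-w(S)|\le\delta w(S)$ for every $S$. By integration over level sets, this implies

$$\Big|\sum_{ij}(w'_{ij}-w_{ij})|z_i-z_j|\Big|\le\delta\sum_{ij}w_{ij}|z_i-z_j|\quad\text{for all real }z_i. \tag{2.1}$$

For a bounded set $T\subset\mathbb R^M$ and independent uniform signs $\sigma_e$, put

$$\mathcal R(T)=\mathbb E\sup_{t\in T}\Big|\sum_e\sigma_et_e\Big|.$$

We use five known facts.

**(F1)** [1]. Given a metric on $N$ points, $t>0$ and an integer $k\ge1$, there is a family of subsets, called *blocks*, with the following properties. Every ball of radius $t$ lies in a block. Every block lies in a ball of radius $2kt$. Every point lies in at most $2kN^{1/k}$ blocks.

**(F2)** [12]. Given a metric $r$ on $N$ points and weights $w\ge0$, there is an ultrametric $u\ge r$ with $\sum w_eu_e\le C\log(4N)\sum w_er_e$. An ultrametric is a nonnegative combination of cut metrics. (In F1 and F2, distinct points may be at distance zero.)

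**(F3)** [18, Theorem 4.12]. Applying to each coordinate a $K$-Lipschitz function that vanishes at $0$ multiplies $\mathcal R(T)$ by at most $2K$. The function may depend on the coordinate.

**(F4)** (Symmetrization [18] and Talagrand's inequality [7].) Let $\mathcal G$ be a family of functions of mean $1$ on a finite probability space, with values in $[0,S]$. Draw $\omega_1,\ldots,\omega_M$ independently, and put $R=M^{-1}\mathbb E\,\mathcal R(\{(g(\omega_i))_i:g\in\mathcal G\})$. With probability at least $1-e^{-t}$,

$$\sup_{g\in\mathcal G}\Big|\frac1M\sum_ig(\omega_i)-1\Big|\le C\Big(R+\sqrt{St/M}+St/M\Big).$$

**(F5)** ([26, Theorem 4.1.1] and Hoeffding's inequality.) Orient the edges of a loopless multigraph with $N$ vertices and degrees at most $D$. Let $A_{ij}$ be the sum of the signs $\sigma_e$ on the edges from $i$ to $j$. Let $\lambda$ be the largest of the spectral norm of $A$, $\|A\mathbf 1\|_\infty$ and $\|A^T\mathbf 1\|_\infty$. Then $\lambda\le D$ and $\mathbb E\lambda\le C\sqrt{D\log 2N}$.

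## 3. Factoring the Distance Kernel

Put $\Phi(x,y)=\|x-y\|^p-\|x\|^p-\|y\|^p$. For $p=2$ this is a multiple of the inner product. The next lemma gives a substitute for $p>2$.

**Lemma 3.1.** *For $0<\eta\le1$ there are maps $U,V$ from $\mathbb R^d$ to a real Hilbert space such that, for all $x$ and $y$,*

$$|U(x)|^2,\ |V(x)|^2\le C\eta^{1-p/2}\|x\|^p$$

*and*

$$|\Phi(x,y)-\langle U(x),V(y)\rangle|\le\eta(\|x\|^p+\|y\|^p).$$

**Proof.** By taking direct sums we may assume that $d=1$. Set $U(0)=V(0)=0$. For $xy\neq0$ put $u=\log|x/y|$. Then $\Phi(x,y)=|xy|^{p/2}\varphi_\pm(u)$, where the sign is that of $xy$ and

$$\varphi_\pm(u)=e^{p|u|/2}\psi_\pm(e^{-|u|}),\qquad\psi_\pm(t)=(1\mp t)^p-1-t^p .$$

Since $\psi_\pm(0)=0$ and $\psi'_\pm$ is bounded on $[0,1]$, there is $C_0\ge1$ with

$$|\varphi_\pm(u)|+|\varphi_\pm'(u)|\le Ce^{(p/2-1)|u|},\qquad|\Phi(x,y)|\le C_0e^{-|u|}\max\{|x|,|y|\}^p .$$

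Let $T=\log(C_0/\eta)$. Let $\chi$ be the continuous piecewise linear function that equals $1$ on $[-T,T]$ and falls to $0$ at $\pm(T+1)$. Replacing $\varphi_\pm$ by $\chi\varphi_\pm$ changes $\Phi$ by at most the permitted error.

The even functions $\chi\varphi_\pm$ and their derivatives have $L_2$ norms at most $C\eta^{1-p/2}$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\chi\varphi_\pm(u)=\int g_\pm(\xi)\cos(\xi u)\,d\xi,\qquad\int|g_\pm|\le C\eta^{1-p/2}.$$

The modified kernel is therefore

$$|xy|^{p/2}\int\Big(\frac{g_++g_-}2+\operatorname{sgn}x\operatorname{sgn}y\,\frac{g_+-g_-}2\Big)\cos\big(\xi\log|x|-\xi\log|y|\big)\,d\xi .$$

Expanding the cosine of the difference exhibits this as an inner product with the stated bounds. ▪

**Lemma 3.2.** *Suppose that a square matrix $A$ has absolute row and column sums at most $D$, and spectral norm at most $\lambda\le D$. Then, for all index sets $I,J$ and all points $x_i$,*

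$$\Big|\sum_{i\in I,\,j\in J}A_{ij}\Phi(x_i,x_j)\Big|\le C\lambda^{2/p}D^{1-2/p}\sum_{i\in I\cup J}\|x_i\|^p .$$

**Proof.** We may assume that $\lambda>0$. Lemma 3.1 bounds the left side by $(C\lambda\eta^{1-p/2}+2\eta D)\sum_{I\cup J}\|x_i\|^p$. Take $\eta=(\lambda/D)^{2/p}$. ▪

## 4. Distances with Random Signs

We now pass from $p$-th powers to the distances themselves. Randomness is used a second time in this step, through F3.

**Theorem 4.1.** *Suppose that a loopless multigraph has $M\ge1$ edges and degrees at most $D$. Let $T$ be the set of length vectors $(r_e)$ of all its configurations, in all dimensions, with $\sum_i\|x_i\|\le1$. Then*

$$\mathcal R(T)\le CD^{1-1/p}(\log4M)^{p+3}.$$

**Proof.** Delete isolated vertices and put $L=\log4M$. Define $A$ and $\lambda$ as in F5, and put $\Lambda=\lambda^{2/p}D^{1-2/p}\ge\lambda$. Jensen's inequality gives $\mathbb E\Lambda\le CD^{1-1/p}L$.

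*Part 1* [Separation of scales.]

Let $h$ be the continuous function that vanishes outside $[\frac12,2]$, has $h(1)=1$, and is linear on $[\frac12,1]$ and on $[1,2]$. Then $r=\sum_s s\,h(r/s)$ for $r\ge0$, where $s$ runs over the integer powers of $2$.

Since $r_e\le1$, the scales $s>1$ contribute nothing. The scales $s<1/M$ contribute at most $2$ over all edges. There remain $O(L)$ scales, so it suffices to prove, for each of them, that

$$\mathbb E\sup_x\Big|\sum_e\sigma_e\,s\,h(r_e/s)\Big|\le CL^{p+1}\,\mathbb E\Lambda. \tag{4.1}$$

*Part 2* [Localization.]

Given $x$, define

$$I_0=\{i:\|x_i\|\le3s\},\qquad J_0=\{i:\|x_i\|\le5s\},\qquad S=\{i:\|x_i\|>s\}.$$

Then $|S|\le1/s$. Apply F1 to $S$ with $t=2s$ and $k=\lceil L\rceil$. This gives blocks $J_1,J_2,\ldots$ of radius at most $CLs$ with $\sum_{a\ge1}|J_a|\le CL/s$.

If $i\notin I_0$, every vertex within distance $2s$ of $i$ lies in $S$. We can therefore partition the vertices into sets $I_a\subset J_a$, $a\ge0$, so that $J_a$ contains every vertex within distance $2s$ of $I_a$.

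Put $t_e=(r_e/s)^p$ if the oriented edge $e$ lies in some $I_a\times J_a$, and $t_e=0$ otherwise. In the latter case $r_e>2s$. Hence $h(r_e/s)=h(t_e^{1/p})$ for every edge. The function $t\mapsto h(t^{1/p})$ is $C$-Lipschitz. By F3, (4.1) follows if we show, for all signs and all $x$, that

$$\sum_{a\ge0}\Big|\sum_{i\in I_a,\,j\in J_a}A_{ij}r_{ij}^p\Big|\le C\Lambda L^{p+1}s^{p-1}. \tag{4.2}$$

*Part 3* [Proof of (4.2).]

Write $r_{ij}^p=\Phi(x_i,x_j)+\|x_i\|^p+\|x_j\|^p$. For $a\ge1$, first translate the block so that its points have norm at most $CLs$. Lemma 3.2 bounds the contribution of $\Phi$ by $C\Lambda|J_a|(Ls)^p$. The spectral norm bounds each of the other two contributions by $C\lambda|J_a|(Ls)^p$. Summing over $a\ge1$ gives the required bound.

For $a=0$ we do not translate. Since $\sum_{J_0}\|x_i\|^p\le(5s)^{p-1}$, the contribution of $\Phi$ is at most $C\Lambda s^{p-1}$. Let $\alpha_i=\|x_i\|^p$ on $I_0$ and $\alpha_i=0$ elsewhere. Then $\|\alpha\|_1\le Cs^{p-1}$ and $\|\alpha\|_2\le Cs^{p-1/2}$. The complement of $J_0$ lies in $S$, so

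$$|\alpha^TA\mathbf 1_{J_0}|\le|\alpha^TA\mathbf 1|+\lambda\|\alpha\|_2|S|^{1/2}\le C\lambda s^{p-1}.$$

The term $\|x_j\|^p$ is handled in the same way, because the complement of $I_0$ also lies in $S$. ▪

## 5. The Sampling Algorithm

We begin with a weighted graph on $N\ge2$ vertices. If $\varepsilon<1/N$ we keep every edge. Otherwise put $L=\log4N$ and $D=\lceil(C_1L^{p+6}/\varepsilon)^p\rceil$, where $C_1$ is a large constant depending on $p$. Let $b$ be the least integer with $2^b\ge16N^3$.

The decomposition below follows Spielman and Teng [25]. Degrees, volumes and conductances refer to numbers of edges, without weights.

**SAMPLING ALGORITHM**

Perform the following steps for each integer $k$ for which the set $E_k$ of edges with weight in $[2^k,2^{k+1})$ is nonempty.

(1) Contract all edges of weight at least $2^{k+b}$. Let $G$ be the multigraph formed by $E_k$, with loops and isolated vertices deleted. Let $\nu_k$ be its number of vertices.

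(2) Let $\mu$ be the number of edges of $G$, and put $D_0=\mu/(4\nu_k)$. If $D_0<D$, keep all these edges and finish with this $k$.

(3) Repeat the following operations while either applies. Delete a vertex of degree less than $D_0$, and set its edges aside. If spectral partitioning finds a cut of conductance at most $1/(32L)$ in a component, set the edges of that cut aside. Call the final components *pieces*.

(4) From a piece with $\mu'$ edges, draw $M=\lceil\mu'D/D_0\rceil$ edges uniformly and independently. Each draw of $e$ adds $w_e\mu'/M$ to its new weight.

(5) Replace $G$ by the edges set aside, and go to (2).

**Theorem 5.1.** *The algorithm runs in polynomial time and returns weights $w'$ on at most $CN\varepsilon^{-p}(\log 4N)^C$ edges. With probability at least $0.95$,*

$$|F_{w'}(x)-F_w(x)|\le\varepsilon F_w(x)$$

*for all configurations in all dimensions.*

**Proof.**

*Part 1* [The number of edges.]

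Vertex deletions in step (3) set aside at most $\mu/4$ edges. Charge the edges of each cut to the edge ends on its side of smaller volume. Each end is charged at most $\log_2(2\mu)\le3L$ times, and at most $1/(32L)$ each time. The cuts therefore set aside at most $\mu/4$ edges. It follows that there are $O(L)$ rounds for each $k$, and each round keeps at most $8\nu_kD$ edges.

Let $c_k$ be the number of components of the spanning subgraph formed by the edges of weight at least $2^k$. Then $\nu_k\le2(c_{k+b}-c_k)$, so $\sum_k\nu_k\le2bN$. In all, $O(NDL^2)$ edges are kept. At most $N^2$ sets $E_k$ are nonempty, and every step takes polynomial time.

*Part 2* [The error in one piece.]

Scale the weights of the piece into $[1,2]$, and let $F$ be its cost. By the algorithmic form of Cheeger's inequality, its conductance is at least $c/L^2$. Hence every cut metric $u$ satisfies

$$\frac1{2\mu'}\sum_{i,j}\deg(i)\deg(j)\,u_{ij}\le CL^2\sum_eu_e .$$

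Apply this to the ultrametric of F2 and choose the best $j$. After translating $x_j$ to the origin we have

$$\sum_i\deg(i)\|x_i\|\le CL^3F(x). \tag{5.1}$$

We apply F4 to the functions $g_x(e)=\mu'w_er_e/F(x)$ with $F(x)>0$. All degrees are at least $D_0$, so (5.1) gives $r_e\le CL^3F(x)/D_0$. We may thus take $S/M\le CL^3/D$.

The degree of $i$ in the sample is binomial with mean $M\deg(i)/\mu'\ge D\ge L$. Let $\rho$ be the largest ratio of such a degree to its mean. Chernoff's bound gives $\mathbb E\rho\le C$.

Split each vertex $i$ of the sample into at most $(\rho+1)M\deg(i)/(\mu'D)$ copies of degree at most $D$, all placed at $x_i$. By (5.1), the norms of the copies sum to at most $C(\rho+1)ML^3F(x)/(\mu'D)$. Theorem 4.1, with F3 to account for the factors $w_e$, now gives

$$R\le C\,\frac{L^3}{D}\,D^{1-1/p}L^{p+3}=CL^{p+6}D^{-1/p}.$$

Take $t=\log(20N^2)$ in F4. If $C_1$ is large enough, then with probability at least $0.95$ all the pieces, of which there are at most $N^2$, have relative error at most $\varepsilon/2$.

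*Part 3* [The error from contraction.]

For each $k$, move every vertex to a representative of its contracted component. The two are joined by a path of edges of weight at least $2^{k+b}$, so the move has length at most $2^{-k-b}F_w(x)$.

The total weight on $E_k$ is at most $2^{k+1}|E_k|$, both before and after sampling. Summed over $k$, the moves therefore change each of $F_w(x)$ and $F_{w'}(x)$ by at most

$$2N^22^{-b}F_w(x)\le\varepsilon F_w(x)/8 .$$

Together with Part 2, this proves the theorem. ▪

Applying Theorem 5.1 to all $n+m$ facilities would leave a dependence on $m$. The following theorem removes it. Its sampling probabilities are the usual sensitivities [17].

**Theorem 5.2.** *Let $F(x)=\sum_{i=1}^mw_i\|x-y_i\|$ and $t\ge1$. A sample of $M\le C\varepsilon^{-p}\log^C(2/\varepsilon)+Ct\varepsilon^{-2}$ terms, from a distribution computable in polynomial time, gives an $\varepsilon$-sparsifier with probability at least $1-e^{-t}$.*

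**Proof.** Normalize so that $\sum w_i=1$, and take as origin a point $y_j$ at which $F(y_j)$ is least. Since $\sum_jw_jF(y_j)\le2F(x)$ for every $x$, we have $F(0)\le2\min F$. The case $F(0)=0$ is trivial, so scale to make $F(0)=1$. Then $F(x)\ge\max\{\frac12,\|x\|-1\}$, and hence $1+\|x\|\le5F(x)$.

Draw index $i$ with probability $w_i(1+\|y_i\|)/2$. In F4 take

$$g_x(i)=\frac{2\|x-y_i\|}{(1+\|y_i\|)F(x)}\le10 .$$

Call the sampled points $z_1,\ldots,z_M$, and put

$$\gamma(x,z)=\frac{\|x-z\|}{(1+\|x\|)(1+\|z\|)} .$$

It suffices to prove, for any sample, that

$$\mathbb E\sup_x\Big|\sum_i\sigma_i\gamma(x,z_i)\Big|\le CM^{1-1/p}(\log4M)^{p+5}. \tag{5.2}$$

If $1+\|z\|>M$, then $|\gamma(x,z)-1/(1+\|x\|)|\le1/M$. Such sample points contribute at most $\sqrt M+1$ to (5.2). By the symmetry of $\gamma$, so does the supremum over $x$ with $1+\|x\|>M$.

What remains splits into $O(\log^24M)$ cases of the form $\rho\le1+\|x\|<2\rho$ and $\rho'\le1+\|z_i\|<2\rho'$, with $\rho,\rho'\ge1$. Fix one case. Let $I$ be its set of indices, and put $X(x)=\sum_{i\in I}\sigma_i\|x-z_i\|$ for $\|x\|\le2\rho$. By F3, this case contributes at most $2\,\mathbb E\max|X|/(\rho\rho')$.

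Form the complete bipartite graph between $I$ and $M$ further vertices, with independent signs on its edges. Place $i\in I$ at $z_i$, and place each further vertex at a maximizer of its own copy of $X$. The norms sum to at most $2M(\rho+\rho')$. Theorem 4.1, with $D=M$, gives

$$M\,\mathbb E\max X\le CM(\rho+\rho')M^{1-1/p}(\log4M)^{p+3}.$$

Finally, $\max|X|\le\max X+\max(-X)+|X(0)|$ and $\mathbb E|X(0)|\le2\rho'\sqrt M$. Since $\rho+\rho'\le2\rho\rho'$, (5.2) follows. ▪

**Theorem 5.3.** *Every instance of P1 has an $\varepsilon$-sparsifier with at most*

$$C\,n\,\varepsilon^{-p}\log^C(2n/\varepsilon)$$

*terms, where $C$ depends only on $p$. One is found, with probability at least $0.9$, using polynomially many arithmetic operations and norm evaluations.*

**Proof.** Apply Theorem 5.1 to the first sum in P1. For each $j$, apply Theorem 5.2 to $\sum_iw_{ji}\|x_j-y_i\|$ with $t=\log20n$, keeping all $m$ terms if the sample would be larger. ▪

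## 6. The Number of Terms Required

**Theorem 6.1.**

(1) *If $n\ge2$, $m=0$, $d=n$ and all $v_{jk}=1$, then every $\varepsilon$-sparsifier has at least $c\min\{n^2,n\varepsilon^{-p}\}$ terms.*

(2) *If $n=1$, all weights are $1$, and the $y_i$ are the unit vectors $e_i$ of $\mathbb R^m$, then every $\varepsilon$-sparsifier has at least $c\min\{m,\varepsilon^{-p}\}$ terms.*

**Proof.**

*Part 1.* Regard the sparsifier as a graph with weights $w'$ and average degree $D$. Moving one facility away from all the others shows that each weighted degree is at least $(1-\varepsilon)(n-1)\ge n/4$. In particular, $D\ge1$.

Let $S$ be the set of vertices of degree at most $2D$, so that $|S|\ge n/2$. Let $\Gamma_i$ be the set of neighbors of $i$ if $i\in S$, and the empty set otherwise. Put $\alpha=(2D)^{-1/p}$ and

$$x_i^\pm=e_i\pm\alpha\sum_{j\in\Gamma_i}e_j .$$

All lengths are at most $4$. The absolute values of the coordinates of $x_i^\pm-x_j^\pm$ do not depend on the sign, with two exceptions: coordinate $j$ when $j\in\Gamma_i$, and coordinate $i$ when $i\in\Gamma_j$. There the absolute value is $1\mp\alpha$.

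Thus $r_{ij}^--r_{ij}^+$ lies in $[c\alpha,4\alpha]$ for edges of the sparsifier that meet $S$, and is zero for all other pairs. Consequently

$$c\alpha n^2\le f'(x^-)-f'(x^+)\le f(x^-)-f(x^+)+4\varepsilon n^2\le2nD\alpha+4\varepsilon n^2 .$$

Hence $D\ge cn$ or $\alpha\le C\varepsilon$.

*Part 2.* Suppose that the sparsifier uses a set $S$ of $D$ indices. Evaluation at $0$ shows that its total weight is at least $m/2$. Put $\alpha=D^{-1/p}$ and $x^\pm=\pm\alpha\sum_{i\in S}e_i$. The same comparison gives $c\alpha m\le2D\alpha+4\varepsilon m$. ▪

## 7. Cuts

The next theorem shows that cuts cannot play the role that they play for $p\le2$. Its graphs are built on a discrete torus, with steps that combine many small displacements and a few large ones. This contrast is familiar from metric cotype [21] and from communication lower bounds [2]. The use of Chebyshev points is suggested by the polynomial method for set disjointness [23].

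**Theorem 7.1.** *For every $K\ge1$ there is $c_K>0$, depending on $K$ and $p$, with the following property. For all sufficiently large $N$, put*

$$\delta=\exp\Big(-c_K\Big(\frac{\log N}{\log\log N}\Big)^{1/2-1/p}\Big).$$

*Then there are weights $w,w'\ge0$ on $N$ vertices such that*

(1) *$F_w(x)\ge K F_{w'}(x)>0$ for some configuration $x$, and*

(2) *for $s\in\{2,p\}$ and all real $z_i$,*

$$\Big|\sum_{ij}(w'_{ij}-w_{ij})|z_i-z_j|^s\Big|\le\delta\sum_{ij}w_{ij}|z_i-z_j|^s .$$

*In particular, $w'$ is $\delta$-close to $w$.*

**Proof.**

*Part 1* [Construction.]

Fix $\tau\ge2$, to be chosen in terms of $K$. Let $b$ be a large integer, and put

$$k=\lceil b^p\rceil,\qquad H=k/b^2,\qquad J=\lfloor\sqrt H/\tau\rfloor .$$

The vertex set is $\mathbb Z_b^k$. For $t\ge0$, let $\mu_t$ be the law of a random element with independent coordinates, chosen as follows. With probability $e^{-t/k}$ a coordinate is the position at time $1$ of a simple random walk from $0$ with unit jump rate. Otherwise it is uniform on $\mathbb Z_b$.

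For $0\le i\le J$ put

$$t_i=H\sin^2\frac{i\pi}{2J}\ \ge\ \tau^2i^2 .$$

Let $a_i$ be the Lagrange coefficients for which $P(\tau)=\sum_ia_iP(t_i)$ whenever $\deg P\le J$. Then $\sum a_i=1$ and $a_0=\prod_{i\ge1}(1-\tau/t_i)\in(0,1)$.

The barycentric weights of these Chebyshev points are proportional to $(-1)^i$, halved at the two ends [6]. Hence

$$|a_i|\le\frac{2\tau a_0}{t_i-\tau}\le\frac{4\tau}{t_i}\quad(i\ge1),\qquad\sum_{i\ge0}|a_i|\le5. \tag{7.1}$$

Define

$$\nu=\mu_\tau+\sum_{a_i<0}|a_i|\mu_{t_i},\qquad\nu'=\sum_{a_i>0}a_i\mu_{t_i}.$$

These measures are symmetric and have the same mass, which is at most $5$. For distinct vertices $g,h$, put $w_{gh}=\nu(g-h)$ and $w'_{gh}=\nu'(g-h)$.

*Part 2* [The costs.]

Place $g$ at the point $x_g\in\mathbb R^{2k}$ with coordinates $\cos(2\pi g_j/b)$ and $\sin(2\pi g_j/b)$. Up to constant factors, $\|x_{g+h}-x_g\|^p$ equals $\sum_j(|h_j|/b)^p$, where $|h_j|$ is the cyclic distance from $0$. Under $\mu_t$ this sum has mean at most $Ck/b^p+t$. The mean length of a step is therefore at most $C(1+t)^{1/p}$.

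Under $\mu_\tau$, the number of coordinates with $|h_j|\ge b/4$ is binomial with mean at least $\tau/6$. By the Paley–Zygmund inequality it exceeds $\tau/12$ with probability at least $c$. Thus

$$F_w(x)\ge c\,b^k\tau^{1/p}.$$

On the other hand, (7.1) gives

$$F_{w'}(x)\le Cb^k\Big(1+\sum_{i\ge1}\tau\, t_i^{1/p-1}\Big)\le Cb^k\Big(1+\tau^{2/p-1}\sum_{i\ge1}i^{2/p-2}\Big)\le Cb^k,$$

because $p>2$. These constants do not depend on $\tau$, so a large $\tau$ gives (1).

*Part 3* [The case $s=2$.]

The characters of $\mathbb Z_b^k$ diagonalize both Laplacians. Suppose that a frequency $\xi\ne0$ has $yb^2$ nonzero coordinates. Then

$$\hat\mu_t(\xi)=e^{-Q}e^{-ty/H},\qquad Q=\sum_j\big(1-\cos(2\pi\xi_j/b)\big)\ge8y .$$

The corresponding Laplacian eigenvalue of $w$ is at least $1-\hat\mu_\tau(\xi)\ge1-e^{-8/b^2}\ge b^{-2}$.

On $[0,H]$, the function $t\mapsto e^{-ty/H}$ differs from its Taylor polynomial of degree $J$ by at most $y^{J+1}/(J+1)!$. The eigenvalues of $w$ and $w'$ at $\xi$ therefore differ by

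$$e^{-Q}\Big|e^{-\tau y/H}-\sum_ia_ie^{-t_iy/H}\Big|\le6e^{-8y}\frac{y^{J+1}}{(J+1)!}\le8^{-J}. \tag{7.2}$$

This proves (2) for $s=2$, with error $b^28^{-J}$.

*Part 4* [The case $s=p$.]

We use Matoušek's extrapolation argument [20]. Add a constant to $z$ so that $\zeta_g=\operatorname{sgn}(z_g)|z_g|^{p/2}$ has mean zero. The eigenvalue bound in Part 3, the mean value theorem and Hölder's inequality give

$$\sum_g|z_g|^p\le b^2\sum w_{gh}(\zeta_g-\zeta_h)^2\le Cb^2\Big(\sum w_{gh}|z_g-z_h|^p\Big)^{2/p}\Big(\sum_g|z_g|^p\Big)^{1-2/p}.$$

Hence $\sum|z_g|^p\le Cb^p\sum w_{gh}|z_g-z_h|^p$.

Let $A_{gh}=(\nu-\nu')(g-h)$, including the diagonal. This symmetric matrix has zero row sums and absolute row sums at most $10$. By (7.2), its spectral norm is at most $8^{-J}$. Lemma 3.2 now proves (2) for $s=p$, with error $Cb^p8^{-2J/p}$.

Finally, choose the largest $b$ with $b^k\le N$, and add isolated vertices. Then $b^p\ge c\log N/\log\log N$ and $J\ge c\,b^{p/2-1}/\tau$, so both errors are at most $\delta$ for a suitable $c_K$. ▪

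For the converse we need a factorization norm. For a matrix $K$, let $\gamma_2(K)$ be the least value of $\max_i|U_i|\max_j|V_j|$ over all representations $K_{ij}=\langle U_i,V_j\rangle$. The following properties are standard (see [19]).

- The norm $\gamma_2$ is submultiplicative under entrywise products.
- It equals $1$ on positive semidefinite matrices with unit diagonal.
- By Grothendieck's inequality, $K=\sum_ac_a\phi_a\chi_a^T$ for some sign vectors $\phi_a,\chi_a$ and coefficients with $\sum|c_a|\le2\gamma_2(K)$.

The proof of the next lemma applies the Mazur map within bounded blocks, a device used in [3,16].

**Lemma 7.2.** *Let $0<\eta\le\frac14$, $L=\log4N$ and $\beta=\log(L/\eta)$. For any configuration of at most $N$ points there is a matrix $K$ with*

$$|K_{ij}-\exp(-r_{ij}^p)|\le4\eta,\qquad\gamma_2(K)\le\exp(CL^{1-2/p}\beta^2).$$

**Proof.** Apply F1 with $t=\beta^{1/p}$ and $k=\lceil L^{2/p}\rceil$. Note that $\exp(-r^p)\le\eta$ when $r>t$.

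*Part 1* [Two kernels on a block.]

Translate a block so that its points have norm at most $R=2kt$. Apply Lemma 3.1 with error parameter $\eta/(2R^p)$, and add $\|x_i\|^p+\|x_j\|^p+\eta$ to the resulting kernel. This gives a matrix $Z$ with

$$r_{ij}^p\le Z_{ij}\le r_{ij}^p+2\eta,\qquad\gamma_2(Z)\le e^{C\beta}.$$

Apply the Mazur map $z\mapsto\operatorname{sgn}(z)|z|^{p/2}$ to each coordinate. Let $a_{ij}$ be the squared Euclidean distance between the images of $x_i$ and $x_j$. The elementary scalar estimates for this map and Hölder's inequality give

$$c\,r_{ij}^p\le a_{ij}\le CR^{p-2}r_{ij}^2 .$$

Choose $H=Ck^{p-2}\beta\ge4\beta$ so that $a_{ij}\le H$ whenever $r_{ij}\le t$. The matrix $\alpha_{ij}=\exp(-a_{ij}/H)$ is positive semidefinite with unit diagonal.

*Part 2* [Two polynomials.]

Let $H'=C_2H$, where $C_2\ge1$ is chosen in Part 3. By [24, Theorem 4.1], $e^{-z}$ is approximated on $[0,H']$ to error $\eta$ by a polynomial $P$ of degree $O(\sqrt{H'\beta})$. Choose an integer $J$ with

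$$\max\{\deg P,4\beta\}\le J\le CL^{1-2/p}\beta .$$

Since $|P|\le2$ on $[0,H']$, expansion in Chebyshev polynomials shows that the coefficients of $P$ in the variable $z/H'$ have absolute sum at most $4\sum_{i\le J}6^i\le30^J$.

Let $B(\alpha)$ be the probability of at least $J$ successes in $6J$ independent trials with success probability $\alpha$. Then $B(\alpha)\le(17\alpha)^J$. By Chernoff's bound, $B(\alpha)\ge1-e^{-J/4}\ge1-\eta$ when $\alpha\ge1/e$.

On the block, put $K_{ij}=B(\alpha_{ij})P(Z_{ij})$. The binomial expression for $B$ and submultiplicativity give

$$\gamma_2(K)\le3^{6J}30^Je^{C\beta J}\le\exp(CL^{1-2/p}\beta^2).$$

*Part 3* [The error on a block.]

If $Z_{ij}\le H'$, then $|P(Z_{ij})-\exp(-r_{ij}^p)|\le3\eta$. Also, either $B(\alpha_{ij})\ge1-\eta$ or $\exp(-r_{ij}^p)\le\eta$. The error is therefore at most $4\eta$.

If $u=Z_{ij}/H'>1$, then $r_{ij}^p\ge Z_{ij}/2\ge\beta$ and $a_{ij}/H\ge cC_2u$. For a large enough $C_2$,

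$$|K_{ij}|\le\big(510\,u\,e^{-cC_2u}\big)^J\le e^{-J}\le\eta ,$$

and the error is at most $2\eta$.

*Part 4* [Joining the blocks.]

For each $i$, choose a block that contains the ball of radius $t$ about $x_i$. Take row $i$ of $K$ from that block and extend it by zeros. The new entries have error at most $\eta$.

Use orthogonal Hilbert spaces for different blocks. Each row involves one block and each column involves at most $2kN^{1/k}$ blocks. The bound on $\gamma_2$ grows by at most this factor, which is at most $\exp(CL^{1-2/p}\beta)$. ▪

**Theorem 7.3.** *Let $w,w'\ge0$ be weights on $N$ vertices and put $L=\log4N$. If $w'$ is $\delta$-close to $w$, where*

$$\delta\le\exp\big(-CL^{1-2/p}\log^2(L/\varepsilon)\big),$$

*then $|F_{w'}(x)-F_w(x)|\le\varepsilon F_w(x)$ for all configurations in all dimensions.*

**Proof.** Fix $x$. Put $W=w+w'$ and $\eta=c\varepsilon/L$, with $c$ small. By F2 there is an ultrametric $u\ge r$ with $\sum W_eu_e\le CLF_W(x)$. Let $\psi(r)=1-\exp(-r^p)$. By scaling,

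$$r=c_p\int_0^\infty\psi(r/s)\,ds \tag{7.3}$$

for a positive constant $c_p$.

*Part 1* [Rounding at each scale.]

For $s>0$, the relation $u_{ij}\le\eta s$ is an equivalence relation. Move each point to the first point of its class, and call the resulting lengths $r_e^s$.

If $s\ge u_e/\eta$, then $r_e^s=0$ and $\psi(r_e/s)\le(u_e/s)^p$. If $s<u_e/\eta$, then $|r_e^s-r_e|\le2\eta s$ and both lengths are at most $3u_e$. Since $\psi'(r)\le C\min\{1,r^{p-1}\}$ and $p>2$, integration gives

$$\int_0^\infty|\psi(r_e^s/s)-\psi(r_e/s)|\,ds\le C\eta u_e. \tag{7.4}$$

*Part 2* [Comparison at one scale.]

Apply Lemma 7.2 to the class representatives divided by $s$, with $\eta^2$ in place of $\eta$. Let $\Gamma$ be the resulting bound on $\gamma_2(K)$. The hypothesis on $\delta$ ensures that $\delta\Gamma\le\eta^2$.

Write $K=\sum c_a\phi_a\chi_a^T$ with $\sum|c_a|\le2\Gamma$, and regard the sign vectors as functions on the vertices that are constant on classes. With $\Delta$ denoting the difference across $e=ij$, put

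$$\hat K_e=\tfrac12(K_{ii}+K_{jj}-K_{ij}-K_{ji})=\tfrac12\sum_ac_a\,\Delta\phi_a\,\Delta\chi_a .$$

Both $\hat K_e$ and $\psi(r_e^s/s)$ vanish when $u_e\le\eta s$. Otherwise they differ by at most $8\eta^2$.

For sign vectors we have the identity

$$\Delta\phi\,\Delta\chi=|\Delta(\phi+\chi)|-|\Delta(\phi-\chi)| .$$

Each term on the right is at most $4$ and vanishes within a class. Applying (2.1) to each of them, we obtain

$$\Big|\sum_e(w_e'-w_e)\psi(r_e^s/s)\Big|\le(8\eta^2+8\delta\Gamma)\sum_{e:\,u_e>\eta s}W_e .$$

*Part 3* [Summation over scales.]

The integral of the right side over $s$ is at most $16\eta\sum W_eu_e$. By (7.3) and (7.4),

$$|F_{w'}(x)-F_w(x)|\le C\eta L\,F_W(x)\le\frac\varepsilon3\big(F_w(x)+F_{w'}(x)\big),$$

which implies the assertion. ▪

Let $\delta_p(N,\varepsilon)$ be the supremum of those $\delta$ for which $\delta$-closeness on $N$ vertices guarantees relative error $\varepsilon$ in the cost. For fixed $p$ and $\varepsilon$, Theorems 7.1 and 7.3 give

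$$(\log N)^{\frac12-\frac1p-o(1)}\le\log\frac1{\delta_p(N,\varepsilon)}\le(\log N)^{1-\frac2p+o(1)} .$$

We have not determined the exact exponent.

## 8. Degeneracy

Consider a point of P1 at which some terms vanish, and let $g$ be the gradient of the remaining terms. As in [8], the vanishing terms form a weighted graph $w$ on $n+1$ vertices, the last of which represents the existing facilities. The derivative of $f$ in the direction $h$ is $g^Th+F_w(h)$, where $h_{n+1}=0$. The point is therefore a minimizer if and only if

$$\theta(g,w)=\sup\{-g^Th:F_w(h)\le1\}$$

is at most $1$. By duality, $\theta(g,w)$ is the least possible value of the largest $l_q$ norm of a Lagrange vector, where $1/p+1/q=1$. It is infinite if there are no Lagrange vectors.

**Corollary 8.1.**

(1) *There are weights $w'$ on at most $Cn\varepsilon^{-p}\log^C(4n)$ edges of this graph such that, for every $g$,*

$$(1-\varepsilon)\,\theta(g,w')\le\theta(g,w)\le(1+\varepsilon)\,\theta(g,w').$$

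*The same inequalities hold for every $w'$ that satisfies the hypothesis of Theorem 7.3.*

(2) *For all large $n$ there are two instances of P1 that differ only in the weights $v_{jk}$ and have the following properties at $x=0$. Their graphs $w,w'$ are $\delta$-close, with $\delta=\exp(-c(\log n/\log\log n)^{1/2-1/p})$, but $\theta(g,w)\le\frac12$ and $\theta(g,w')\ge2$.*

**Proof.** Statement (1) follows from Theorems 5.1 and 7.3 and the definition of $\theta$.

For (2), take $w$, $w'$ and a configuration $\bar x$ from Theorem 7.1, with $N=n$ and $K=4$. Choose $g$ so that $-2g$ is a subgradient of the seminorm $F_w$ at $\bar x$. Then $-g^Th\le F_w(h)/2$ for every $h$, while

$$-g^T\bar x=F_w(\bar x)/2\ge2F_{w'}(\bar x)>0 .$$

It remains to realize $g$. Every unit vector of $l_q$ is the gradient of the $l_p$ norm at some nonzero point. For each $j$ with $g_j\ne0$, we can therefore join new facility $j$, with weight $\|g_j\|_q$, to an existing facility $y_j\neq0$ chosen so that this term has gradient $g_j$ at the origin. ▪

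Thus, for fixed $p$ and $\varepsilon$, a graph with only polylogarithmically more edges than a spanning tree settles optimality in every dimension, except when $\theta$ is within $O(\varepsilon)$ of $1$. Cut values known only to inverse polylogarithmic relative precision cannot do so.
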